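# Path Length under Variable Splitting: A Rademacher–Menshov Law for Split ISS

Claude

*Autonomous unpublished manuscript*

## Abstract

Split ISS, the limit dynamics of the Split LBI algorithm of Huang, Sun, Xiong and Yao, passes through finitely many models. We ask how many it can visit for a given splitting parameter $\nu$. Let $m$ be the number of rows of the sparsifying transform and, in a natural normalization, let $d=m/(2\nu+1)^2$. The logarithm of the worst-case number of models has exact order
$$\log (m+1)+\min\{m,\ d\log^2(2+d)\}.$$
For the Lasso path of the same loss, the worst-case number is $2^d$ up to a quasi-polynomial factor. The squared logarithm separating the two is that of the Rademacher–Menshov theorem, and it is caused by the memory of the flow. It also governs the number of false positives on noiseless data. As a special case, the ordinary Lasso with $p$ variables and a fixed condition number $\chi>1$ has $2^{p(\chi-1)^2/(\chi+1)^2+O(\log^2p)}$ linear pieces in the worst case.

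## 1. Introduction

Let $y\in\mathbb R^n$ be a noisy observation of $X\beta^\star$, where $X\in\mathbb R^{n\times p}$, and suppose that $\gamma^\star=D\beta^\star$ is sparse for a known $D\in\mathbb R^{m\times p}$. To find its support, Huang et al. (2020) use the split loss
$$\ell(\beta,\gamma)=\frac1{2n}\|y-X\beta\|^2+\frac1{2\nu}\|\gamma-D\beta\|^2,\qquad \nu>0 .$$
Their iteration has as its limit the *Split Inverse Scale Space* flow (Split ISS)
$$\nabla_\beta\ell=0,\qquad \dot\rho=-\nabla_\gamma\ell,\qquad \rho\in\partial\|\gamma\|_1,\qquad\rho(0)=0. \tag{1.1}$$
They also mention the *partial Lasso*, later studied as the Split LASSO by Cao et al. (2021):
$$\min_{\beta,\gamma}\ \ell(\beta,\gamma)+\lambda\|\gamma\|_1,\qquad\lambda>0. \tag{1.2}$$

The length of regularization paths has been studied mainly for the ordinary Lasso. Mairal and Yu (2012) showed that the worst case is exactly $(3^p+1)/2$ pieces, with no restriction on conditioning, and Sharma (2026) realized it with polynomial bit size. Li and Singer (2018) proved a polynomial smoothed bound. For the ordinary ISS flow, Burger et al. (2013) gave a finite algorithm. Pesme and Flammarion (2023) bounded its number of steps by $2^p$ and asked whether exponential growth can occur. At the other extreme, diagonal dominance makes paths monotone, as in the boundary lemma of Tibshirani and Taylor (2011).

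These results describe either arbitrary designs, random designs or nearly decoupled ones. Splitting provides a parameter that moves continuously from the first class to the last, and we follow the path length along it.

### 1.1. A New Question: The Number of Models

Huang et al. show that a larger $\nu$ can weaken the irrepresentable condition. It also simplifies the path: when $X$ has full column rank and $\nu$ is very large, the coordinates enter one after another and never leave.

**Path Length.** How many different vectors $\operatorname{sign}(\gamma)$ can occur along (1.1) or (1.2), as a function of $m$ and $\nu$?

For Split ISS this is the number of steps of an exact path algorithm. We determine the order of its logarithm for all $m$ and $\nu$. For the partial Lasso we also determine the leading constant. The two answers differ by an unbounded factor in the exponent.

### 1.2. Paper Organization

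Section 2 reduces both paths to a normal form. Section 3 gives basic properties of Split ISS. Section 4 states the main theorems, and Section 5 explains the ideas. Complete proofs are in the appendices.

### 1.3. Notation

We write $X^*=X^T/n$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_K^2=x^TKx$. The coordinate projection onto an index set $F$ is $P_F$. Time derivatives are right derivatives, and a superscript $-$ denotes a left limit. The letters $c,C$ denote positive absolute constants. Throughout,
$$\mu=\frac1{2\nu+1},\qquad d=\mu^2m .$$

## 2. Assumptions and Normal Form

**Assumption 1.** $X^*X\succ0$ and $D^TD\preceq X^*X$.

The second condition only fixes the unit of $\nu$, since replacing $(D,\nu)$ by $(aD,a^2\nu)$ rescales both paths. For a general $D$, read $\nu/\|Q\|$ for $\nu$, where $Q=D(X^*X)^{-1}D^T$.

**Proposition 1 (Normal form).** *Under Assumption 1, after dividing $\gamma$ by $\nu+\frac12$, problems (1.1) and (1.2) become*
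$$K\dot\rho+\gamma=g,\qquad \rho\in\partial\|\gamma\|_1,\qquad\rho(0)=0, \tag{2.1}$$
$$\lambda K\rho+\gamma=g,\qquad \rho\in\partial\|\gamma\|_1. \tag{2.2}$$
*Here $K=I+E$, with $E$ symmetric and $\|E\|\le\mu$. For noiseless data $g$ is a positive multiple of $\gamma^\star$. Conversely, every $g$ and every symmetric $E$ with $\|E\|<\mu$ arise with $D=I$ and noiseless data.*

*Proof.* Let $\hat\beta$ be the least squares estimator and $w=-\nabla_\gamma\ell=(D\beta-\gamma)/\nu$. The equation $\nabla_\beta\ell=0$ gives $\beta=\hat\beta-(X^*X)^{-1}D^Tw$. Hence $(\nu I+Q)w+\gamma=D\hat\beta$. We have $w=\dot\rho$ in (1.1) and $w=\lambda\rho$ in (1.2). Divide by $\nu+\frac12$, so that $E=\mu(2Q-I)$ with $0\preceq Q\preceq I$.

For the converse, take $Q=(I+E/\mu)/2$, $X=\sqrt m\,Q^{-1/2}$ and $\beta^\star=(\nu+\frac12)g$. ∎

Let $N_{\rm ISS}(m,\nu)$ and $N_{\rm PL}(m,\nu)$ be the largest numbers of different sign vectors of $\gamma$ along (1.1) and (1.2), over all data satisfying Assumption 1.

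**Remark 1.** The ordinary ISS and Lasso also have the forms (2.1) and (2.2), with $K$ proportional to $(X^*X)^{-1}$. The theorems below therefore hold for them, over Gram matrices of condition number at most $\chi$, with $m=p$ and $\nu=1/(\chi-1)$.

## 3. Basic Properties of Paths

Since $K\succ0$, (2.1) has a unique solution, with $\rho$ continuous and piecewise linear and $\gamma$ right continuous and piecewise constant (Huang et al., 2020, Theorem 2; Osher et al., 2016). Put
$$v=\dot\rho,\qquad \zeta=g-Ev=v+\gamma,\qquad F=\{j:\gamma_j=0\},\qquad s=|\operatorname{supp}g| .$$
If $\gamma_j\ne0$ then $v_j=0$. Hence
$$v=P_F\zeta,\qquad v_F=K_{FF}^{-1}g_F. \tag{3.1}$$

The first property quantifies the known strict decrease of the loss.

**Proposition 2 (No model is repeated).** *At every jump time,*
$$\|v-v^-\|_K^2\le\|v^-\|_K^2-\|v\|_K^2 .$$
*Different pieces have different supports, so there are at most $2^m$ pieces.*

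**Lemma 1 (Energy and quadratic variation).** *Let $\mu\le1/4$. Then*
$$\int_0^\infty t\|v\|_K^2\,dt\le s,\qquad t\|v(t)\|\le2\sqrt s .$$
*Moreover, for all $0\le t_0\le t_1\le\dots\le t_k$,*
$$\sum_i\|\rho(t_i)-\rho(t_{i-1})\|^2\le Cs. \tag{3.2}$$

**Lemma 2 (Few coordinates are undecided).** *Let $\mu\le1/4$. For every $t$, the set*
$$J_t=\big\{j:\ |\rho_j(t)|\ge\tfrac34,\ \ t\min(|g_j|,|\zeta_j(t)|)\le\tfrac14\big\}$$
*has at most $C\mu^2s\log^2(2+\mu^2s)$ elements.*

## 4. Path Length of Split ISS and the Partial Lasso

### 4.1. Length of Split ISS

**Theorem 1 (Length of Split ISS).** *For all $m\ge1$ and $\nu>0$,*
$$c\,\Phi\le\log N_{\rm ISS}(m,\nu)\le C\,\Phi,\qquad \Phi=\log(m+1)+\min\{m,\ d\log^2(2+d)\}.$$

Thus, as $m\to\infty$:

1. The worst-case length is $2^{\Omega(m)}$ exactly when $\nu=O(\log m)$.
2. It is polynomial in $m$ exactly when $\nu=\Omega\big(\sqrt{m/\log m}\,\log\log m\big)$.

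### 4.2. Comparison with the Partial Lasso

**Theorem 2 (Length of the partial Lasso).** *For all $m\ge1$ and $\nu>0$,*
$$2^{d-1}\le N_{\rm PL}(m,\nu)\le 2^d\,\big(2m(1+1/\nu)\big)^{C\log(2m)} .$$
*The same bounds hold for the worst-case number of linear pieces.*

At $\nu=\log m$, Split ISS can visit $2^{cm}$ models. No partial Lasso path then visits more than $2^{(1+o(1))m/(4\log^2m)}$.

**Remark 2.** By Remark 1, Theorem 2 gives the formula for the ordinary Lasso stated in the abstract. It also shows that a Lasso path with $(3^p+1)/2$ pieces requires a condition number of at least $\exp(cp/\log p)$ for large $p$.

### 4.3. False Positives

The same factor appears in model selection, with no irrepresentable condition assumed.

**Theorem 3 (False positives on noiseless data).** *Let Assumption 1 hold, $y=X\beta^\star$ and $\nu\ge3/2$. Let $s=|\operatorname{supp}\gamma^\star|$ and $d_s=\mu^2s$.*

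1. *At any time, Split ISS has at most $Cd_s\log^2(2+d_s)$ false positives.*
2. *If $d_s\ge C$, there is an instance in which it has at least $c\min\{s,\ d_s\log^2(2+d_s)\}$ false positives at the same time.*
3. *At any $\lambda$, the partial Lasso has at most $d_s/(1-\mu^2)$ false positives.*

Parts 1 and 2 match for $\nu\ge\log s$. Part 3 is a bound of a familiar type (Zhang and Huang, 2008), included for comparison.

## 5. Proof Ideas for the Path Length Theorems

A coordinate can enter and leave many times only if it sits near $\pm1$ with almost no drift. It must then have been brought there by the other coordinates, through $E$.

1. *The Lasso has no memory.* Only the present value of $E\rho$ matters, and its squared norm is at most $d$. About $d$ coordinates can be held at the boundary.
2. *Split ISS has memory.* A coordinate pushed hard against $-1$ and then released travels to $+1$. Each coordinate can be pushed at its own time, so the relevant quantity is $\sum_j\max_t|(E\rho(t))_j|^2$.
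3. *Memory is worth a squared logarithm.* By (3.2), the dyadic argument of Rademacher (1922) and Menshov (1923) applies. The Hilbert matrix, the classical extremal example (Kwapień and Pełczyński, 1970), shows that the loss is real.
4. *Undecided coordinates double the path.* We couple them weakly so that they compute a sawtooth, in the manner of Telgarsky (2016). One coordinate per doubling suffices for the Lasso, and two for Split ISS.

Adding one coordinate at a time at a much smaller scale follows Mairal and Yu (2012). Counting near-threshold coordinates in short windows appears in Li and Singer (2018). The proof of (3.2) uses the standard splitting into long and short variations (Jones et al., 2008).

## 6. Conclusion

The quantity $d=m/(2\nu+1)^2$ controls the length of both paths. The exponent is $d$ for the partial Lasso and of order $\min\{m,d\log^2d\}$ for Split ISS, up to the logarithmic terms above.

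The sharp constant in Theorem 1 remains open. The results concern the limit dynamics and designs of full column rank. The extremal examples use widely separated scales, so they say nothing about typical data.

## Appendix A. Proof on Basic Path Properties

**Proof of Proposition 2.** By continuity, $\rho_j(t)=\operatorname{sign}\gamma_j^-$ whenever $\gamma^-_j\ne0$. Hence $\langle\gamma^-,v\rangle\le0$, while $\langle\gamma,v\rangle=0$. Therefore
$$\langle K(v^--v),v\rangle=\langle\gamma-\gamma^-,v\rangle\ge0,$$
which is the stated inequality. So $\|v\|_K$ decreases strictly at every jump. By (3.1) the support determines $v$, so no support recurs. ∎

**Proof of Lemma 1.** For $x\in[-1,1]^m$ we have $\langle\gamma,\rho-x\rangle\ge0$, so
$$\frac{d}{dt}\frac12\|\rho-x\|_K^2\le\langle g,\rho-x\rangle. \tag{A.1}$$
Let $\phi=\|g\|_1-\langle g,\rho\rangle\ge0$. Then $\dot\phi=-\|v\|_K^2$. Taking $x=\operatorname{sign}g$ in (A.1) gives $\int_0^\infty\phi\le s$, and integration by parts gives $\int_0^\infty t\|v\|_K^2\le s$. Since $\|v\|_K$ is non-increasing, $t^2\|v(t)\|_K^2\le2s$, so $t\|v(t)\|\le2\sqrt s$.

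For (3.2) we may assume $t_0>0$, by continuity. Split each interval at the first and last power of two that it contains. It then suffices to treat two kinds of non-overlapping families.

*Intervals lying in some $[a,2a]$, with $a\in2^{\mathbb Z}$.* For fixed $a$, their squared increments sum to at most
$$\Big(\int_a^{2a}\|v\|\Big)^2\le\int_a^{2a}t\|v\|^2 .$$
The sum over $a$ is at most $Cs$.

*Intervals $[a,b]$ with $a<b$ in $2^{\mathbb Z}$.* Let $B=\{j:b|g_j|\ge1\}$. Let $x$ equal $\operatorname{sign}g$ on $B$ and $\rho(a)$ off $B$. Then $\langle g,\rho-x\rangle\le\|g_{B^c}\|\,\|\rho-x\|$, and (A.1) gives
$$\|\rho(b)-\rho(a)\|\le C\|\rho(a)-x\|+Cb\|g_{B^c}\| .$$
If $a|g_j|\ge1$, then $(\rho_j(a)-x_j)^2\le2a\,(|g_j|-g_j\rho_j(a))$. Consequently
$$\|\rho(b)-\rho(a)\|^2\le C\Big(\#\{j:1/b\le|g_j|<1/a\}+a\phi(a)+\sum_{b|g_j|<1}b^2g_j^2\Big).$$
Now sum over the family. The first terms total at most $s$. The second total at most $2s$, because $a\phi(a)\le2\int_{a/2}^a\phi$. The third total at most $4s/3$, by a geometric series for each $j$. ∎

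**Proof of Lemma 2.** Suppose $M=|J_t|\ge1$. List $J_t=\{j_1,\dots,j_M\}$ so that the last zeros $\tau_i$ of $\rho_{j_i}$ in $[0,t]$ satisfy $t=\tau_0\ge\tau_1\ge\dots\ge\tau_M$. For an index interval $I=(a,b]$, put $\Delta_I=\rho(\tau_a)-\rho(\tau_b)$.

On $(\tau_i,t]$ we have $\gamma_{j_i}\rho_{j_i}(t)\ge0$. Integrating (2.1) gives
$$|\rho_{j_i}(t)|\le t|g_{j_i}|+|(E\Delta_{(0,i]})_{j_i}| .$$
Since $g=\zeta+Ev$, it follows that
$$\tfrac12\le t\,|(Ev(t))_{j_i}|+|(E\Delta_{(0,i]})_{j_i}|. \tag{A.2}$$

Each $(0,i]$ is a disjoint union of dyadic subintervals of $(0,M]$, with at most one of each length. There are $\Lambda\le\log_2(2M)$ lengths. Apply Cauchy–Schwarz, and then (3.2) once for each length:
$$\sum_i|(E\Delta_{(0,i]})_{j_i}|^2\le\Lambda\sum_{I\text{ dyadic}}\|E\Delta_I\|^2\le C\Lambda^2\mu^2s .$$
Squaring and summing (A.2) now gives $M\le C\mu^2s\log^2(2M)$. Since $\log^2(2M)\le C\sqrt M$, we get $M\le C(\mu^2s)^2$. Substituting this into the logarithm proves the lemma. ∎

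## Appendix B. Proof of the Upper Bound for Split ISS

If $\mu>1/4$, then $d>m/16$ and Proposition 2 suffices. Assume $\mu\le1/4$. Call a bounded interval $[a,b)$ *steady* if
$$b\,\|\zeta(t)-\zeta(a)\|\le\tfrac18\qquad\text{for all }t\in[a,b).$$

**Step 1: a steady interval carries at most $(m+1)2^{|J_a|}$ supports.** If $b|\zeta_j(a)|>1/8$, then $\zeta_j$ keeps a strict sign. By (3.1), $\rho_j$ moves monotonically, and once $j$ is in the support it stays there. Together these coordinates produce at most $m+1$ patterns.

Any other coordinate has $|v_j|\le|\zeta_j|\le1/(4b)$, so $\rho_j$ moves by at most $1/4$. If it is ever in the support during $[a,b)$, it belongs to $J_a$.

**Step 2: most scales are steady.** Cover the times at which
$$1/(8\sqrt m)\le t|g_j|\le3\sqrt m\quad\text{for some }j$$
by at most $Cm\log(m+1)$ intervals $[2^i,2^{i+1})$. The remaining times form at most $m+1$ intervals $[a,b)$. On each of them the set $U=\{j:t|g_j|<1/(8\sqrt m)\}$ is constant.

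If $j\in F(t)$, then $t|g_j|=t|(Kv)_j|<3\sqrt m$ by Lemma 1. So $F(t)\subseteq U$ and $\|v\|\le\frac43\|g_U\|$. If $b=\infty$, then $g_U=0$ and there is one piece. Otherwise $b\|g_U\|\le1/8$, whence $b\|\zeta(t)-\zeta(a)\|\le1/12$ and the interval is steady.

**Step 3: there are few large jumps.** Put $\theta=e^{-2d}/(16\sqrt m)$. Call a jump at time $t$ *large* if $t\|v-v^-\|>\theta$. On the last piece $v=0$, so Proposition 2 and Lemma 1 give
$$\sum_{\text{jumps}}t^2\|v-v^-\|^2\le\frac43\int_0^\infty2t\|v\|_K^2\,dt\le3m .$$
There are therefore at most $Cm^2e^{4d}$ large jumps.

**Step 4: small jumps cannot accumulate.** Cut the dyadic intervals of Step 2 at the large jumps, and let $[a,b)$ be one of the parts. Thus $b\le2a$. Let $W(t)$ be the set of coordinates that entered or left the support during $(a,t]$, and put $\omega(t)=a\|\zeta_{W(t)}(a)\|$. By (3.1),
$$v(t)-v(a)=P_{F(t)}\big(\zeta(t)-\zeta(a)\big)+\big(P_{F(t)}-P_{F(a)}\big)\zeta(a).$$
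Since $\zeta(t)-\zeta(a)=-E(v(t)-v(a))$, we obtain
$$a\|\zeta(t)-\zeta(a)\|\le\tfrac43\mu\,\omega(t). \tag{B.1}$$

Suppose that a set $V$ is added to $W$ at time $t$. For a coordinate entering the support, $\zeta_j^-=v_j^--v_j$. For one leaving it, $\zeta_j=v_j-v_j^-$. Hence
$$a\|\zeta_V^-\|\le a(1+\mu)\|v-v^-\|\le2\theta .$$
Together with (B.1), this gives
$$\omega^2\le(\omega^-)^2+\big(2\theta+\tfrac43\mu\,\omega^-\big)^2\le(1+4\mu^2)(\omega^-)^2+8\theta^2 .$$
The set $W$ grows at most $m$ times, so $\omega^2\le8m\theta^2e^{4d}=1/32$. Then (B.1) gives $b\|\zeta(t)-\zeta(a)\|\le\frac23\omega<\frac18$, and $[a,b)$ is steady.

Apart from the last piece, time is covered by $Cm^2e^{4d}$ steady intervals. Step 1, Lemma 2 and Proposition 2 give
$$N_{\rm ISS}\le Cm^3\exp\big(Cd\log^2(2+d)\big).$$
Together with $N_{\rm ISS}\le2^m$, this is the upper bound of Theorem 1. ∎

## Appendix C. Proof of the Lower Bound for Split ISS

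### C.1. A sawtooth from weak couplings

Consider the one-sided system on $-1\le t\le1$, with coordinates $0,\dots,M$:
$$(I+E^0)\dot x+\gamma=g^0,\quad x\le0,\quad\gamma\ge0,\quad\langle\gamma,x\rangle=0,\quad x(-1)=(-1,0,\dots,0). \tag{C.1}$$
For symmetric $E^0$ with $\|E^0\|<1$, this is the gradient flow of a linear function on a closed convex set. It has a unique Lipschitz solution, and $\|\dot x\|\le\|g^0\|/(1-\|E^0\|)$ (Brézis, 1973).

**Lemma 3.** *For even $M$ there are systems (C.1), with $E^0$ arbitrarily small, such that $x>-3/2$ on $[-1,1]$ and $x$ cannot be divided into fewer than $2^{M/2}$ linear pieces.*

*Proof.* Call a finite-dimensional space $\mathcal V\subset C[-1,1]$ *$M$-realizable* if there is a sequence of systems (C.1) with these properties:

- $E^0\to0$, and $x\to(\min(t,0),0,\dots,0)$ uniformly;
- each element of $\mathcal V$ is a uniform limit of functions in $\operatorname{span}\{1,t,x_0,\dots,x_M\}$.

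Taking $E^0=0$ and $g^0=1$ shows that $\operatorname{span}\{1,t,\min(t,0)\}$ is $0$-realizable. Write $u^\uparrow(t)=\max_{[-1,t]}u$.

*Claim: if $\mathcal V$ is $M$-realizable and $u\in\mathcal V$, then $\mathcal V+\mathbb Ru^\uparrow$ is $(M+1)$-realizable.*

Fix one system of the sequence, with approximant $c_0+c_1t-a^Tx$ of $u$. Add a coordinate $x_*$ with initial value $0$, forcing $\delta c_1$, and row $(\delta a^T,0)$ in $E^0$. Let $x^\delta$ denote the old coordinates in the new system.

They solve the old system with forcing perturbed by $-\delta a\dot x_*=O(\delta)$. By monotonicity of the normal cone, $x^\delta\to x$ uniformly as $\delta\to0$. With $u_\delta=c_0+c_1t-a^Tx^\delta$, Skorokhod's reflection formula gives
$$x_*=\delta\,(u_\delta-u_\delta^\uparrow).$$
So $u_\delta^\uparrow$ lies in the new span. Choosing $\delta$ small enough for each system of the sequence proves the claim.

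Let $f_h(t)=\operatorname{dist}(t,2h\mathbb Z)$ on $[0,1]$ and $f_h=0$ on $[-1,0]$. Then $f_1=\max(t,0)$ lies in the initial space. Given $f_h$, put
$$u_+=f_h+\tfrac13f_1-\tfrac{2h}3\min(t,0),\qquad u_-=-f_h+\tfrac13f_1,\qquad R_\pm=u_\pm^\uparrow-u_\pm .$$
For $t\ge0$, the functions $R_\pm$ are $2h$-periodic and linear between multiples of $h/2$, with these values:

| $t$ | $0$ | $h/2$ | $h$ | $3h/2$ |
|---|---|---|---|---|
| $R_+$ | $2h/3$ | $0$ | $0$ | $h/3$ |
| $R_-$ | $0$ | $h/3$ | $2h/3$ | $0$ |

Thus $h-\frac32(R_++R_-)$ equals $f_{h/2}$ on $[0,1]$. On $[-1,0]$ it is a multiple of $t$, which we remove using $\min(t,0)$.

So two more coordinates halve $h$, and an $M$-realizable space contains $f_h$ with $h=2^{-M/2}$. A close approximant alternately rises and falls between successive multiples of $h$. It needs at least $2^{M/2}$ linear pieces, and hence so does $x$. ∎

### C.2. Bringing many coordinates to the boundary

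Let $M\ge2$, $b\ge10^4$ and $h_M=\sum_{l\le M}1/l$. We build a system (2.1) on $G=\{0,\dots,M\}$ together with *driver* blocks $i=1-M,\dots,2M+1$, each of $b$ coordinates. For $1\le j\le M$ put
$$H_{ji}=\frac4{h_M(i-j)}\quad(0<|i-j|\le M),\qquad H_{j,2M+1}=\frac1M .$$
All other entries of $H$, including row $0$, vanish. Its absolute row sums are at most $9$ and its absolute column sums at most $8$.

The Toeplitz part has norm at most $16/h_M$, by the classical bound $|\sum_{l\le M}\sin(l\vartheta)/l|\le2$. The last column has norm $M^{-1/2}\le2/h_M$. So $\|H\|\le18/h_M$.

Let $E_{GG}=E^0$. Let the entry of $E$ between $j\in G$ and each coordinate of block $i$ be $-H_{ji}/b$, and let all other entries vanish. Then
$$\|E\|\le\|E^0\|+\frac{18}{h_M\sqrt b}. \tag{C.2}$$
The forcing is $g^0$ on $G$ and $g_i=10^{-i}$ on block $i$. Write $g_*=g_{2M+1}$.

**Lemma 4.** *Suppose that $E^0$ has absolute row sums at most $1/(200M)$ and that $\|g^0\|_1\le g_*/(250M)$. Then there is a time $T$ such that:*

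1. *all drivers have $\rho=1$ on $[T,\infty)$;*
2. *on some interval $[T',T)$, we have $\rho_j=1$ and $\gamma_j>0$ for all $1\le j\le M$;*
3. *$|\rho_0(T)|\le0.01$.*

*Proof.* By uniqueness, the coordinates of block $i$ share a common value $r_i$. With
$$w=H^T\dot\rho_G/b,\qquad u=Hr+\xi,\qquad \xi=tg^0-E^0\rho_G,$$
the equations are
$$\dot r_i+\gamma_i=g_i+w_i,\qquad \dot\rho_G+\gamma_G=\dot u .$$
Since $|\dot\rho_j|\le|\dot u_j|$ on $G$,
$$\|\dot\rho_G\|_1\le10\big(\|\dot r\|_1+\|g^0\|_1\big),\qquad \|w\|_1\le\tfrac1{100}\big(\|\dot r\|_1+\|g^0\|_1\big). \tag{C.3}$$

*The drivers.* Until block $i$ first reaches $\pm1$, we have $|r_i-tg_i|\le8/b\le0.01$. So it first reaches $+1$, at a time $t_i$ with $t_ig_i\in[0.99,1.01]$. Set $t_{-M}=0$ and $T=t_{2M+1}$. Call $[t_{l-1},t_l)$ *stage $l$*. It lasts at least $0.88/g_l$.

Suppose that at some time in stage $l$ all blocks $i<l$ are at $1$. For these blocks $\dot r_i=\min(g_i+w_i,0)$, so $|\dot r_i|\le|w_i|$. Hence $\|\dot r\|_1\le\frac{10}9g_l+\|w\|_1$, and (C.3) gives $\|w\|_1\le g_l/50$. Thus $g_i+w_i>0$, and these blocks stay at $1$.

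By induction over the linear pieces, throughout stage $l$,
$$\dot r_i=0\ \ (i<l),\qquad \dot r_l\ge0.98\,g_l,\qquad\sum_{i>l}|\dot r_i|\le0.14\,g_l. \tag{C.4}$$
After time $T$ the same argument gives $\|w\|_1<g_*$, which proves part 1.

On $[0,T]$ we have $\|\xi\|_\infty\le0.01/M$. Since $\rho_0=\xi_0$, part 3 follows.

*The coordinates $1\le j\le M$.* Write $u_j=U_j+r_{2M+1}/M+\xi_j$, where $U_j=\sum_{i\le2M}H_{ji}r_i$.

In a stage $l$ with $j<l\le j+M$, we have $0\le H_{ji}\le H_{jl}$ for $l\le i\le2M$. By (C.4), $\dot U_j\ge0.84\,g_lH_{jl}$, so $U_j$ gains at least $0.7H_{jl}$ during the stage. In later stages $U_j$ is constant. Thus $U_j$ is non-decreasing on $[t_j,T]$ and gains at least $2.8$ before the last stage.

Before the last stage, $|r_{2M+1}|\le0.12$. During it, (C.3) gives $|\dot\xi_j|\le0.06\,g_*/M$, so $\dot u_j>0$. Therefore, at any time $t$ of the last stage with $r_{2M+1}(t)\ge1/2$,
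$$u_j(t)=\max_{[t_j,t]}u_j,\qquad u_j(t)-u_j(t_j)>2 .$$

While $\rho_j<1$ we have $\dot\rho_j\ge\dot u_j$. The second relation therefore forces $\rho_j$ to reach $1$ during $[t_j,t]$. The first, applied from the last such time, forces $\rho_j(t)=1$. Then $\gamma_j=\dot u_j>0$, which proves part 2. ∎

### C.3. Completing Theorems 1 and 3

Take $b=\max\{10^4,\lceil(36/(\mu h_M))^2\rceil\}$. By (C.2), $\|E\|<\mu$ whenever $\|E^0\|<\mu/2$. The system has at most $5Mb$ coordinates.

This is at most $m$ if $M\le c_0m$ and $M\le c_0\,d\,h_M^2$, for a small absolute constant $c_0$. Let $M$ be the largest even integer below
$$\tfrac14c_0\min\{m,\ d\log^2(2+d)\}.$$
If $d\ge C$, then $M\ge\sqrt{2+d}$, so $h_M\ge\frac12\log(2+d)$ and both conditions hold. Pad the system with decoupled coordinates.

**Proof of the lower bound in Theorem 1.** Take $E^0$ and $g^0$ from Lemma 3, with $E^0$ small enough for Lemma 4. Multiply $g^0$ by a small positive number, which only slows the time in (C.1).

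By Lemma 4, at time $T$ the vector $x=\rho_G-\mathbf 1$ equals $(-a,0,\dots,0)$ with $a\in[0.99,1.01]$, and the drivers no longer move. From then on $x$ follows the solution of (C.1), dilated by $a$ in space and time. That solution stays above $-2$, so the lower faces of the cube play no role. The path has at least $2^{M/2}$ pieces.

Finally, $E=0$ with distinct positive $g_j$ gives $m+1$ pieces. This supplies the term $\log(m+1)$ and covers $d<C$. ∎

**Proof of Theorem 3.** A false positive has $g_j=0$ and $|\rho_j|=1$, so part 1 follows from Lemma 2.

For part 2, use Lemma 4 with $E^0=0$ and $g^0=0$. Choose $M$ as above with $s$ in place of $m$, and pad with decoupled non-null coordinates.

For part 3, let $S=\operatorname{supp}g$. Equation (2.2) gives $|\rho_j|\le|(E\rho)_j|$ for $j\notin S$. Hence $\|\rho_{S^c}\|^2\le\mu^2(s+\|\rho_{S^c}\|^2)$, and each false positive contributes $1$ to the left side. ∎

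## Appendix D. Proof on the Length of the Partial Lasso

### D.1. Upper bound

Put $Y=\lambda\rho$ and $Z=Y+\gamma$. Writing $\operatorname{med}$ for the median, (2.2) reads
$$Z=g-EY,\qquad Y_j=\operatorname{med}(-\lambda,Z_j,\lambda).$$
Call the $2m$ functions $\psi_{j,\pm}(\lambda)=\pm Z_j(\lambda)-\lambda$ *walls*. We have $\pm\gamma_j>0$ exactly when $\psi_{j,\pm}>0$. A wall is *hit* in an interval if it vanishes there. Set
$$L=\frac{2\sqrt m}{1-\mu},\qquad\delta=\frac1{4m},\qquad R=\frac{2L}\delta,\qquad\eta=\frac\delta{3L},\qquad d_1=\lfloor d\rfloor+1 .$$

**Lemma 5.** *Every wall is $L$-Lipschitz. For $\lambda\ne\lambda'$, at most $d_1$ walls satisfy*
$$|\psi(\lambda)-\psi(\lambda')|\le\delta|\lambda-\lambda'| .$$

*Proof.* Let $q$ and $e$ be the difference quotients of $Z$ and $Y$. Then $q=-Ee$. Also $|e_j|\le\max(1,|q_j|)$, because the median is $1$-Lipschitz in the sup norm.

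With $A=\sum_j\max(1,q_j^2)\ge m$, we get $\|q\|^2\le\mu^2A\le\mu^2(m+\|q\|^2)$. This gives $\|q\|\le L/2$ and the Lipschitz bound. Moreover,
$$\sum_j\min(1,q_j^2)=\|q\|^2-A+m\le m-(1-\mu^2)A\le d .$$
The walls in the statement belong to distinct coordinates with $|q_j|\ge1-\delta$. There are at most $d/(1-\delta)^2\le d+1$ of them. ∎

Taking one point from each of two intervals, we obtain:

> $(\ast)$ Two intervals of length at most $l>0$, at distance at least $Rl$, have at most $d_1$ hit walls in common.

**Lemma 6.** *Let $\lambda_0>0$, $\sigma=\pm1$, $h_1>0$ and*
$$I=\{\lambda_0+\sigma h:\ h_1\le h\le h_2\}\subset(0,\infty).$$
*Suppose that every wall is either* near, *$|\psi(\lambda_0)|\le\eta h_1$, or* far, *$|\psi(\lambda_0)|>Lh_2$. Then at most $d_1$ walls are hit in $I$.*

*Proof.* Far walls keep their sign from $\lambda_0$ through $I$. Let $q(h)=(Z(\lambda_0+\sigma h)-Z(\lambda_0))/h$, and define $e(h)$ likewise from $Y$. We claim that
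$$|e_j(h)-\Phi_j(q_j(h))|\le2\eta\qquad(h_1\le h\le h_2)$$
for a $1$-Lipschitz function $\Phi_j$ that does not depend on $h$. There are three cases.

- Both walls of $j$ are far. Then $Y_j$ is one fixed function among $Z_j,\lambda,-\lambda$, and $\Phi_j$ is the identity or a constant.
- Exactly one is near, say $\psi_{j,+}$. Since $\psi_{j,+}+\psi_{j,-}<0$, the far one is negative. So $Y_j=\min(Z_j,\lambda)$, and we take $\Phi_j(q)=\min(q,\sigma)$. The other sign is symmetric.
- Both are near. Then $\lambda_0$ and $|Z_j(\lambda_0)|$ are at most $\eta h_1$, and we take $\Phi_j(q)=\operatorname{med}(-\sigma,q,\sigma)$.

Since $q=-Ee$, the claim gives
$$\|q(h)-q(h_1)\|\le\frac{4\eta\sqrt m}{1-\mu}=2\eta L .$$
A wall hit at $\lambda_0+\sigma h$ is near. Its slope from $\lambda_0$ to that point is therefore at most $\eta$ in absolute value. Its slope from $\lambda_0$ to $\lambda_0+\sigma h_1$ is then at most $\eta+2\eta L\le\delta$ in absolute value, and Lemma 5 applies. ∎

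Let $\mathcal N(w)$ be the largest number of sign vectors on a compact interval in which at most $w$ walls are hit. Clearly $\mathcal N(w)\le2^w$. For $w>d_1$ put $w'=\lfloor(w+d_1)/2\rfloor$. We claim that
$$\mathcal N(w)\le(mL)^C\,\mathcal N(w'). \tag{D.1}$$

Take such an interval $I$ with more than $w'$ hit walls. Let $I_0\subseteq I$ be a shortest closed interval with more than $w'$ hit walls, which exists by compactness. Let $l$ be its length and $\lambda_0$ its left endpoint. We cover $I$ according to $h=|\lambda-\lambda_0|$, on each side of $\lambda_0$.

1. *The range $h\le2Rl$.* If $l=0$ this is one point. Otherwise cover it by $O(R)$ intervals of length $l/2$. By minimality, each has at most $w'$ hit walls.

2. *The ranges $|\psi(\lambda_0)|/L\le h\le|\psi(\lambda_0)|/\eta$, with $h>2Rl$, one for each wall.* Cover them by $O(mR\log(L/\eta))$ intervals $[h,h+h/(2R)]$ with $h\ge 2Rl$. By $(\ast)$, each shares at most $d_1$ hit walls with $I_0$. Its part in $I$ therefore has at most $w-(w'+1)+d_1\le w'$ hit walls.

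3. *The rest.* It consists of $O(m)$ intervals. Lemma 6 applies to all their compact subintervals, so each has at most $d_1\le w'$ hit walls.

This proves (D.1). Each application at least halves $w-d_1$. Starting from $w=2m$, we obtain
$$N_{\rm PL}\le2^{d_1}(mL)^{C\log(2m)} .$$
Since $mL\le2m^{3/2}(1+1/\nu)$, this is the upper bound of Theorem 2. Each sign vector occurs on an interval of $\lambda$, on which $\gamma$ is affine, so the bound also holds for linear pieces. ∎

### D.2. Lower bound

Let $M=\lceil d\rceil-1<d$, and assume $M\ge1$, since otherwise there is nothing to prove. For $t\in[1,2]$, consider the fixed point equation in $\mathbb R^M$
$$x=\min(f+tg^0-E^0x,\ 0), \tag{D.2}$$
with $E^0$ symmetric and $\|E^0\|<1$. It has a unique solution by contraction.

Define realizability as in Lemma 3, now requiring $E^0,f,g^0\to0$. With no coordinates, $\operatorname{span}\{1,t\}$ is realizable. Given an approximant $c_0+c_1t-a^Tx$ of $u$, add a coordinate with row $(\delta a^T,0)$, offset $\delta c_0$ and forcing $\delta c_1$. Its value is
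$$x_*=\delta\min(c_0+c_1t-a^Tx^\delta,\ 0),$$
and $x^\delta\to x$ uniformly as $\delta\to0$, by contraction. So one new coordinate adjoins $\min(u,0)$, and hence $|u|$.

The sawtooth functions satisfy $f_{h/2}=h/2-|f_h-h/2|$ on $[0,1]$. Starting from $t-1$, we obtain systems (D.2) with $M$ coordinates, arbitrarily small data, and at least $2^M$ linear pieces.

It remains to embed such a system in (2.2). Let $G$ be these $M$ coordinates, let $B$ be the other $b=m-M$, and put $\omega=M/m$. Define a symmetric $E$ by
$$E_{GG}=-\omega I+(1-\omega)E^0,\qquad E_{GB}=-\frac{1-\omega}b\big(\mathbf 1+E^0\mathbf 1+f\big)\mathbf 1^T,\qquad E_{BB}=\omega I .$$
When $E^0=0$ and $f=0$, the block $E_{GB}$ has norm $\sqrt{\omega(1-\omega)}$, and $\|E\|=\sqrt\omega<\mu$. So $\|E\|<\mu$ for small data.

Take $g_G=(1-\omega)g^0$ and $g_B=(2+\sqrt m)\mathbf 1$. For $\lambda=1/t\in[\frac12,1]$ we have $Z_j>\lambda$ on $B$, so $\rho_B=\mathbf 1$. With $x=\rho_G-\mathbf 1$, the rows $G$ of (2.2) become
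$$(I+E^0)x+\frac{t\,\gamma_G}{1-\omega}=f+tg^0 .$$
The solution of (D.2) is small, so it satisfies these optimality conditions. By uniqueness it gives the path.

Finally, $\rho$ is affine in $t$ exactly where $\gamma=g-\lambda K\rho$ is affine in $\lambda$. The path therefore has at least $2^M\ge2^{d-1}$ linear pieces, and at least as many sign vectors. ∎
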